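\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\su}[1]{\langle #1\rangle}
\newcommand{\bw}{\bar w}

\begin{document}
\title{\bf\Large A short proof of global stabilization and finite element error estimates for the viscous Burgers' equation with memory under Neumann boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh and Kundu showed that a cubic Neumann boundary feedback stabilizes the viscous Burgers' equation with memory exponentially in the $H^2$-norm, for compatible $H^3$ data of any size. We give a shorter proof of their theorem. Apart from the $L^2$ Lyapunov estimate, it rests on one comparison lemma for a solution and an approximate solution. Comparison with a time translate bounds the time derivatives, and an explicit formula then gives the space derivatives. The constant depends on the initial datum only through its $L^2$-norm. The same lemma gives uniqueness. Applied to the nodal interpolant, it also gives optimal error estimates for linear finite elements on arbitrary meshes, provided that the discrete initial value is $O(h^2)$-close to the interpolant in $H^1$. The discrete controls converge with order two when their memory term is computed from their own past values.
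\end{abstract}

\textbf{MSC Classification (2020):} 93D15, 93B52, 35R09, 65M60, 65M15.

\section{Introduction.}
The subject of this article is the controlled equation
\begin{align}
&y_t+yy_x-\nu y_{xx}-\rho\int_0^te^{-\delta(t-s)}y_{xx}(x,s)\,ds=0,\qquad (x,t)\in(0,1)\times(0,\infty),\label{pde}\\
&y_x(0,t)=v_0(t),\qquad y_x(1,t)=v_1(t),\qquad y(x,0)=y_0(x),\label{bc}
\end{align}
with constants $\nu,\rho,\delta>0$. The inputs $v_0,v_1$ are to drive $y$ to a prescribed constant $w_d\ge0$.

For $\rho=0$, Krstic \cite{Kr} obtained global stabilization by a cubic boundary feedback, and Balogh and Krstic \cite{BK} treated the $H^1$-norm. Higher-order bounds and a finite element analysis are due to Kundu and Pani \cite{KP}; see \cite{KP2} for the BBM--Burgers' equation and \cite{SK2} for fully discrete schemes. For $\rho>0$, Akram and Mitra \cite{AM} proved local stabilization by a distributed control.

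The global result for \eqref{pde}--\eqref{bc} is due to Singh and Kundu \cite[Theorem 2.1]{SK}, and theirs is the only proof that we know. With $w=y-w_d$, it consists of five energy estimates: the equation is tested with $w$, $w_t$ and $-w_{xx}$, and its time derivative with $w_t$ and $-w_{xxt}$. The second-order multipliers produce boundary values of the memory term, which need separate identities. The error analysis in \cite{SK} adds a Ritz--Volterra projection, a duality argument at the end points, and two more energy estimates.

We replace these seven energy estimates by three, in none of which a boundary value of the memory term occurs. The contributions are the following.
\begin{itemize}
\item We prove a comparison lemma (Lemma \ref{L2}), in which the difference of two cubic boundary terms is handled by one exact identity.
\item We deduce the stabilization theorem (Theorem \ref{T1}), with all the terms and all the decay rates of \cite[Theorem 2.1]{SK}. The point is that a time translate of a solution satisfies the same equation up to an explicit, exponentially decaying residual. Existence and regularity are proved, not assumed.
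\item We obtain the error estimates (Theorems \ref{T2} and \ref{T3}) from the same lemma, without the Ritz--Volterra projection and without the upper bound on $\nu$ in \cite[Lemma 4.4]{SK}. The definition of the discrete controls needs some care; see Remark \ref{R2}.
\end{itemize}

Several ingredients are known. Lemma \ref{L1} is the Lyapunov computation of \cite{Kr}, with the functional of \cite{SK}. Testing an error equation with the error and its time derivative, and using the monotonicity of the cubic term, follow \cite{KP,KP2,SK}. Difference quotients in time and Galerkin spaces that contain the data are classical devices \cite{Li}. Inverting the memory operator is a trick associated with MacCamy \cite{Ma}. The Galerkin orthogonality of the one-dimensional interpolant is also classical; it is used for the Burgers' equation in \cite{KZ}. No result of \cite{SK} enters our proofs.

\medskip
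We write $(\cdot,\cdot)$ and $\norm{\cdot}=\norm{\cdot}_0$ for the inner product and norm of $L^2(0,1)$, $\norm{\cdot}_j$ for the norm of $H^j=H^j(0,1)$, and $\norm{\cdot}_\infty$ for the maximum norm. The norm $\tn{\phi}=(\norm{\phi_x}^2+\phi^2(0)+\phi^2(1))^{1/2}$ is equivalent to $\norm{\phi}_1$. Sums over $i$ run over $i=0,1$. Fix gains $c_0,c_1>0$ and put
\[
k_i=c_i+w_d,\qquad \mu_i=\frac{2}{9c_i},\qquad g_i(s)=k_is+\mu_is^3,\qquad K_\kappa u(t)=\int_0^te^{-\kappa(t-s)}u(s)\,ds.
\]
Throughout, the decay rate is any fixed number with
\begin{equation}\label{alpha}
0\le\alpha\le\tfrac12\min\{\nu,\delta,c_0+w_d,c_1+w_d\}.
\end{equation}
For functions of $(x,t)$ we use the weighted norms
\[
[u]_j=\Big(\int_0^\infty e^{2\alpha t}\norm{u}_j^2\,dt\Big)^{1/2},\qquad
\su{u}_j=\operatorname*{ess\,sup}_{t\ge0}e^{\alpha t}\norm{u}_j,\qquad
\norm{u}_X=\su{u}_0+[u]_1 .
\]
Constants $C$ depend only on $\nu,\rho,\delta,w_d,c_0,c_1$. Besides Gr\"onwall's inequality, we need the following elementary facts.
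\begin{itemize}
\item \textbf{Poincar\'e's inequality:} $\norm{\phi}\le\tn{\phi}$. Indeed, $2\norm{\phi}^2=\phi^2(0)+\phi^2(1)-2((2x-1)\phi,\phi_x)$, and the last term is at most $\norm{\phi}^2+\norm{\phi_x}^2$.
\item \textbf{Sobolev inequalities in space:} for $j=1,2$,
\begin{equation}\label{space}
\norm{\phi}_\infty^2\le C\norm{\phi}\norm{\phi}_1,\qquad
\norm{\phi\psi}_1\le C\norm{\phi}_1\norm{\psi}_1,\qquad
\norm{\phi}_j\le C\norm{\phi}^{1-j/3}\norm{\phi}_3^{j/3}.
\end{equation}
\item \textbf{Inequalities in time:} the first bound in \eqref{space} and the embedding $H^1(0,\infty)\subset L^\infty(0,\infty)$ give, respectively,
\begin{equation}\label{time}
\int_0^\infty e^{4\alpha t}\norm{u}_\infty^4\,dt\le C\norm{u}_X^4,\qquad \su{u}_j\le C\big([u]_j+[u_t]_j\big).
\end{equation}
\item \textbf{Young's convolution inequality:} for $\kappa\ge\delta$,
\begin{equation}\label{conv}
[K_\kappa u]_j\le C[u]_j,\qquad \su{K_\kappa u}_j\le C\su{u}_j .
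\end{equation}
We use this together with the identity $(K_\kappa u)_t=u-\kappa K_\kappa u$.
\end{itemize}

Set $w=y-w_d$, $w_0=y_0-w_d$ and $z=K_\delta w_x$. The feedback laws of \cite{SK} are
\begin{equation}\label{feedback}
v_i(t)=\frac1\nu\Big((-1)^ig_i(w(i,t))-\rho z(i,t)\Big),\qquad i=0,1.
\end{equation}
The weak form of the closed loop system has the linear and nonlinear parts
\begin{align*}
L(u,\phi)&=(u_t,\phi)+(\nu u_x+\rho K_\delta u_x,\phi_x)+w_d(u_x,\phi)+\sum_ik_iu(i,t)\phi(i),\\
B(u,\phi)&=(uu_x,\phi)+\sum_i\mu_iu^3(i,t)\phi(i).
\end{align*}
For a closed subspace $V$ of $H^1$, let $\mathcal W(V)$ be the set of functions that lie in $H^1(0,T;V)$ for every $T>0$. We call $w\in\mathcal W(V)$ a \emph{$V$-solution} if, for almost every $t$,
\begin{equation}\label{weak}
L(w,\phi)+B(w,\phi)=0\qquad\forall\,\phi\in V.
\end{equation}
A \emph{weak solution} is an $H^1$-solution; then \eqref{weak} is \cite[(1.19)]{SK}. Our only assumption on the datum is the following.

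\smallskip
\noindent\textbf{(A.)} $w_0\in H^3(0,1)$ and $\nu w_0'(i)=(-1)^ig_i(w_0(i))$ for $i=0,1$.
\smallskip

\noindent This is a part of assumption (A1) of \cite{SK}. We write $C_*$ for constants that may also depend on an upper bound for $\norm{w_0}$.

Section \ref{S2} contains the comparison lemma and the stabilization theorem. The passage to the limit in the Galerkin method is carried out in Section \ref{S3}. Section \ref{S4} treats the finite element scheme, and Section \ref{S5} concludes.

\section{Stabilization.}\label{S2}
No constant in this section depends on $V$. We begin with decay in the $L^2$-norm.

\begin{lemma}\label{L1}
Let $\Lambda(u)=\frac12e^{2\alpha t}(\norm{u}^2+\rho\norm{K_\delta u_x}^2)$. There is $\beta=\beta(\nu,c_0,c_1)>0$ such that
\begin{equation}\label{coercive}
\frac{d}{dt}\Lambda(u)+e^{2\alpha t}\Big(\beta\norm{u}_1^2+\sum_i\frac{c_i}{8}u^2(i,t)\Big)\le e^{2\alpha t}L(u,u)
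\qquad\forall\,u\in\mathcal W(H^1).
\end{equation}
Every $V$-solution satisfies $\norm{w}_X\le C\norm{w(0)}$.
\end{lemma}

\begin{proof}
Put $\zeta=K_\delta u_x$. Since $u_x=\zeta_t+\delta\zeta$ and $(u_x,u)\ge-\frac12u^2(0,t)$,
\begin{align*}
L(u,u)-e^{-2\alpha t}\frac d{dt}\Lambda(u)
&\ge\nu\norm{u_x}^2+\sum_i\Big(c_i+\frac{w_d}2\Big)u^2(i,t)-\alpha\norm{u}^2+\rho(\delta-\alpha)\norm{\zeta}^2\\
&\ge\frac\nu2\norm{u_x}^2+\sum_i\frac{c_i}2u^2(i,t),
\end{align*}
by Poincar\'e's inequality and \eqref{alpha}. This gives \eqref{coercive}. Next, $\frac13|s|^3\le\frac{c_i}8s^2+\mu_is^4$, so that
\[
B(w,w)=\tfrac13\big(w^3(1,t)-w^3(0,t)\big)+\sum_i\mu_iw^4(i,t)\ge-\sum_i\frac{c_i}8w^2(i,t).
\]
A $V$-solution therefore satisfies $\frac d{dt}\Lambda(w)+\beta e^{2\alpha t}\norm{w}_1^2\le0$, and we integrate in time.
\end{proof}

The next lemma compares a solution with a function that satisfies \eqref{weak} up to a residual.

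\begin{lemma}\label{L2}
Let $w$ be a $V$-solution, and let $\bw\in\mathcal W(V)$ satisfy
\begin{equation}\label{residual}
L(\bw,\phi)+B(\bw,\phi)=(F,\phi)+(G,\phi_x)\qquad\forall\,\phi\in V.
\end{equation}
Put $u=\bw-w$ and
\[
D=\norm{u(0)}+[F]_0+[G]_0+[G_t]_0,\qquad
P(t)=\sum_i\frac{\mu_i}4\,u^2\big((\bw+w)^2+2\bw^2\big)\Big|_{x=i}.
\]
If $D<\infty$ and $\norm{w}_X+\norm{\bw}_X\le R$, then, with a constant $C_R$ that depends also on $R$,
\begin{align}
\norm{u}_X&\le C_RD,\label{low}\\
\sup_{t\ge0}e^{2\alpha t}\big(\norm{u}_1^2+P\big)+[u_t]_0^2&\le C_R\Big(\norm{u(0)}_1^2+P(0)+\big(1+\norm{\bw_t}_X\big)D^2\Big).\label{high}
\end{align}
\end{lemma}

\begin{proof}
With $p=\frac12(\bw+w)$, the difference of \eqref{residual} and \eqref{weak} is
\begin{equation}\label{diff}
L(u,\phi)+\sum_i\mu_i(\bw^3-w^3)(i,t)\,\phi(i)=(F-(pu)_x,\phi)+(G,\phi_x).
\end{equation}
Note that $\norm{(pu)_x}\le C\norm{p}_1\norm{u}_1$ and $\int_0^\infty\norm{p}_1^2\,dt\le R^2$.

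First take $\phi=u$. Since $(\bw^3-w^3)u\ge0$, we get $L(u,u)\le(C\norm{p}_1\norm{u}+\norm{F}+\norm{G})\norm{u}_1$. By \eqref{coercive} and Young's inequality,
\[
\frac d{dt}\Lambda(u)+\frac\beta2e^{2\alpha t}\norm{u}_1^2\le C\norm{p}_1^2\Lambda(u)+Ce^{2\alpha t}\big(\norm{F}^2+\norm{G}^2\big).
\]
Gr\"onwall's inequality gives \eqref{low}.

Now take $\phi=u_t$. Put $J=\rho K_\delta u_x-G$ and $q=\nu u_x+J$. By \eqref{conv}, \eqref{low} and \eqref{time},
\begin{equation}\label{J}
[J]_0+[J_t]_0+\norm{J(0)}\le C_RD.
\end{equation}
The terms of \eqref{diff} that contain $\phi_x$ combine into $(q,u_{xt})=\nu^{-1}(q,q_t-J_t)$. For the cubic terms, substituting $w=\bw-u$ gives
\[
\bw^3-w^3=3\bw^2u-3\bw u^2+u^3,\qquad
\tfrac14u^2\big((\bw+w)^2+2\bw^2\big)=\tfrac32\bw^2u^2-\bw u^3+\tfrac14u^4 .
\]
The first polynomial is the $u$-derivative of the second, and so
\[
\sum_i\mu_i(\bw^3-w^3)u_t\Big|_{x=i}=P'-\sum_i\mu_i(2\bw+w)\bw_tu^2\Big|_{x=i}.
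\]
Hence $Q=\frac1{2\nu}\norm{q}^2+\norm{J}^2+\frac12\sum_ik_iu^2(i,t)+P$ satisfies
\[
Q'+\norm{u_t}^2=(F-w_du_x-(pu)_x,u_t)+(\nu^{-1}q+2J,J_t)+\sum_i\mu_i(2\bw+w)\bw_tu^2\Big|_{x=i}.
\]
The function $Q$ is bounded above and below by positive multiples of $\norm{u}_1^2+\norm{J}^2+P$. Moreover, $0\le P\le Cm^2\norm{u}_\infty^2$, where $m=\norm{w}_\infty+\norm{\bw}_\infty$. Young's inequality now yields
\begin{gather*}
\frac d{dt}\big(e^{2\alpha t}Q\big)+\frac12e^{2\alpha t}\norm{u_t}^2\le C\norm{p}_1^2\,e^{2\alpha t}Q+Ce^{2\alpha t}S,\\
S=\norm{u}_1^2+\norm{F}^2+\norm{J}^2+\norm{J_t}^2+m\big(m+\norm{\bw_t}_\infty\big)\norm{u}_\infty^2 .
\end{gather*}
By H\"older's inequality with exponents $4,4,2$ and \eqref{time}, the last term of $S$ contributes at most $CR(R+\norm{\bw_t}_X)\norm{u}_X^2$ to $\int_0^\infty e^{2\alpha t}S\,dt$. By \eqref{low} and \eqref{J}, the whole integral is at most $C_R(1+\norm{\bw_t}_X)D^2$. Gr\"onwall's inequality gives \eqref{high}.
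\end{proof}

If $V$ has finite dimension, then \eqref{weak} is a system of ordinary differential equations for $(w,K_\delta w)\in V\times V$ with a polynomial right-hand side. The bound of Lemma \ref{L1} holds on its interval of existence and excludes blow-up. Thus each initial value in $V$ determines a unique $V$-solution, which is smooth in $t\in[0,\infty)$. We compare this solution with its time translates.

\begin{lemma}\label{L3}
Assume {\rm(A)}. Let $V$ be a finite dimensional subspace of $H^1$ that contains $w_0$ and $w_1:=\nu w_0''-(w_d+w_0)w_0'$. Then the $V$-solution with $w(0)=w_0$ satisfies
\begin{gather}
\norm{w}_X\le C\norm{w_0},\qquad \norm{w_t}_X+\su{w}_1\le C_*\norm{w_0}_2,\label{b1}\\
\su{w_t}_1^2+[w_{tt}]_0^2+\operatorname*{ess\,sup}_{t\ge0}e^{2\alpha t}\sum_i(ww_t)^2(i,t)\le C_*\norm{w_0}_3^2.\label{b2}
\end{gather}
\end{lemma}

\begin{proof}
Integrate by parts in \eqref{weak} at $t=0$. The boundary terms cancel by (A), so $(w_t(0)-w_1,\phi)=0$ for all $\phi\in V$. Hence $w_t(0)=w_1$. By \eqref{space},
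\[
\norm{w_0}_1\norm{w_0}_2\le C_*\norm{w_0}_3,\qquad \norm{w_0}_2^3\le C_*\norm{w_0}_3^2 .
\]
It follows that $\norm{w_1}_1\le C_*\norm{w_0}_3$. Also $\norm{w_1}\le C\norm{w_0}_2+\norm{w_0}\norm{w_0'}_\infty\le C_*\norm{w_0}_2$, and so
\[
\norm{w_0w_1}_\infty^2\le C\norm{w_0}\norm{w_0}_1\norm{w_1}\norm{w_1}_1\le C_*\norm{w_0}_3^2 .
\]

Let $\tau>0$ and $\bw(t)=w(t+\tau)$. Since $z(t+\tau)=K_\delta\bw_x(t)+e^{-\delta t}z(\tau)$, the function $\bw$ satisfies \eqref{residual} with
\[
F=0,\qquad G=-\rho e^{-\delta t}z(\tau).
\]
Lemma \ref{L1} gives $\norm{\bw}_X\le\norm{w}_X\le C\norm{w_0}$, so Lemma \ref{L2} applies with $C_R=C_*$. As $\tau\to0$, we have $z(\tau)/\tau\to w_0'$. Because $\alpha<\delta$, this gives
\[
\limsup_{\tau\to0}D/\tau\le\norm{w_1}+C\norm{w_0'}\le C_*\norm{w_0}_2 .
\]
For each $t$ we also have $u/\tau\to w_t$ and $u_t/\tau\to w_{tt}$ in $V$, and $P/\tau^2\to\frac32\sum_i\mu_i(ww_t)^2(i,t)$.

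Divide \eqref{low} by $\tau$. Fatou's lemma gives $\norm{w_t}_X\le C_*\norm{w_0}_2$, and \eqref{b1} follows by \eqref{time}. Next divide \eqref{high} by $\tau^2$ and use $\norm{\bw_t}_X\le\norm{w_t}_X$. In the limit, the left-hand side of \eqref{b2} is at most
\[
C_*\Big(\norm{w_1}_1^2+\norm{w_0w_1}_\infty^2+\big(1+\norm{w_0}_2\big)\norm{w_0}_2^2\Big)\le C_*\norm{w_0}_3^2.\qedhere
\]
\end{proof}

We now come to the theorem of Singh and Kundu. Their boundary energies are
\begin{gather*}
E(t)=\sum_i\Big(k_iw^2+\frac{w^4}{9c_i}\Big)(i,t),\\
E_1(t)=\sum_i\Big(k_iw_t^2+\frac{4w^2w_t^2}{3c_i}\Big)(i,t),\qquad
E_2(t)=\sum_i\Big(k_iw_t^2+\frac{2w^2w_t^2}{3c_i}\Big)(i,t).
\end{gather*}

\begin{theorem}\label{T1}
Assume {\rm(A)} and \eqref{alpha}. There is exactly one weak solution with $w(0)=w_0$. The function $y=w+w_d$ satisfies \eqref{pde}, \eqref{bc} and \eqref{feedback}, and for all $t\ge0$,
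\begin{align*}
&\norm{w}_2^2+\norm{w_t}_1^2+\norm{z}^2+E(t)+E_2(t)
+e^{-2\alpha t}\int_0^te^{2\alpha s}\Big(\tn{w(s)}^2+\norm{w_t(s)}_2^2+\norm{w(s)}_2^2\Big)ds\\
&\qquad+e^{-2\alpha t}\int_0^te^{2\alpha s}\Big(\norm{z(s)}^2+E_1(s)+w^4(0,s)+w^4(1,s)\Big)ds\le C_*e^{-2\alpha t}\norm{w_0}_3^2 .
\end{align*}
The constant $C_*$ depends on $w_0$ only through an upper bound for $\norm{w_0}$.
\end{theorem}

\begin{proof}
In Section \ref{S3} we show, from Lemmas \ref{L1}--\ref{L3} alone, that a unique weak solution exists and inherits \eqref{b1}--\eqref{b2}. It remains to recover the space derivatives.

Let $\sigma=\nu w_x+\rho z$. Equation \eqref{weak} with $V=H^1$ says that
\[
\sigma_x=r:=w_t+(w_d+w)w_x,\qquad \sigma(i,t)=(-1)^ig_i(w(i,t)).
\]
With $\gamma=\delta+\rho/\nu$, the relation $z_t+\delta z=w_x$ becomes $z_t+\gamma z=\sigma/\nu$. Hence $z=\nu^{-1}K_\gamma\sigma$ and $w_x=M\sigma$, where
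\[
M:=\frac1\nu\Big(I-\frac\rho\nu K_\gamma\Big)=(\nu I+\rho K_\delta)^{-1}.
\]
The operator $M$ acts only in time, and $\sigma\in L^2(0,T;H^1)$. Therefore $w_x,z\in L^2(0,T;H^1)$, the equations \eqref{pde}, \eqref{bc} and \eqref{feedback} hold, and
\begin{equation}\label{formula}
w_{xx}=Mr,\qquad v_i=(-1)^iM\big(g_i(w(i,\cdot))\big).
\end{equation}
Since $r_t=w_{tt}+w_dw_{xt}+(ww_t)_x$, the bounds \eqref{b1}--\eqref{b2} give
\[
[r]_0+[r_t]_0\le[w_{tt}]_0+C[w_t]_1+C[w]_1\big(1+\su{w}_1+\su{w_t}_1\big)\le C_*\norm{w_0}_3 .
\]
From \eqref{formula}, \eqref{conv} and \eqref{time} we conclude that
\[
[w]_2+[w_t]_2+\su{w}_2+[z]_0+\su{z}_0\le C_*\norm{w_0}_3 .
\]
Together with \eqref{b2}, this bounds every quadratic term of the theorem, as well as $E_2$. The remaining quartic terms are controlled by \eqref{space} and \eqref{time}:
\[
w^4(i,t)\le C_*\norm{w}_1^2,\qquad
\int_0^\infty e^{2\alpha t}(ww_t)^2(i,t)\,dt\le C\norm{w}_X^2\norm{w_t}_X^2\le C_*\norm{w_0}_2^2 .
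\]
Finally, $w\in H^1(0,T;H^2)\subset C([0,T];H^2)$ and $w_t\in L^2(0,T;H^2)\cap H^1(0,T;L^2)\subset C([0,T];H^1)$; see \cite[Section 5.9.2]{Ev}. The estimate thus holds at every $t\ge0$.
\end{proof}

\begin{remark}
The constant is written as $C$ in \cite[Theorem 2.1]{SK}, and the lemmas behind that theorem let it depend on $\norm{w_0}_1$. Some dependence on the datum is unavoidable. If $w_0=a\varphi$ with $0\ne\varphi\in C_c^\infty(0,1)$ and $a\to\infty$, then $\norm{w_t(0)}^2=\norm{w_1}^2$ grows like $a^4$, whereas $\norm{w_0}_3^2$ grows like $a^2$.
\end{remark}

\section{Existence and Uniqueness.}\label{S3}
Assume (A). Let $V_n$ be the span of $w_0,w_1,1,x,\dots,x^n$, and let $w^n$ be the $V_n$-solution with $w^n(0)=w_0$. By Lemma \ref{L3}, the functions $w^n$ and $w^n_t$ are bounded in $L^\infty(0,\infty;H^1)$. In particular, the $w^n$ are uniformly bounded and equicontinuous in $(x,t)$. By the Arzel\`a--Ascoli theorem and weak compactness, a subsequence converges to some $w$, uniformly on $[0,1]\times[0,T]$ and weakly in $H^1(0,T;H^1)$, for every $T$.

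Let $\phi$ be a polynomial. Then $L(w^n,\phi)+B(w^n,\phi)$ converges weakly in $L^2(0,T)$ to $L(w,\phi)+B(w,\phi)$. Indeed, $L$ is linear, the cubic terms converge uniformly, and $w^nw^n_x$ is the product of a uniformly convergent and a weakly convergent sequence. Polynomials are dense in $H^1$, so $w$ is a weak solution with $w(0)=w_0$. In the same way, $(w^nw^n_t)(i,\cdot)$ converges weakly to $(ww_t)(i,\cdot)$. The bounds \eqref{b1}--\eqref{b2} now pass to $w$ by weak lower semicontinuity.

Any two weak solutions have finite $X$-norm, by Lemma \ref{L1}. If their initial values agree, then \eqref{low} holds with $D=0$, and they coincide.

\section{Finite Element Approximation.}\label{S4}
Take any partition of $[0,1]$, and let $h$ be the length of its longest subinterval. Let $S_h$ be the space of continuous piecewise linear functions, and let $I_h$ be the nodal interpolation operator. The semi-discrete solution $w_h$ is the $S_h$-solution with a given initial value $w_{0h}\in S_h$. This is the scheme of \cite{SK}, with the memory term in weak form. It exists for all time, and $\norm{w_h}_X\le C\norm{w_{0h}}$ by Lemma \ref{L1}.

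We use the standard interpolation bounds
\[
\norm{I_h\phi}_1\le C\norm{\phi}_1,\qquad
\norm{\phi-I_h\phi}_j\le Ch^{2-j}\norm{\phi}_2\quad(j=0,1),\qquad
\norm{\phi-I_h\phi}_\infty\le Ch^2\norm{\phi_{xx}}_\infty .
\]
The function $\phi-I_h\phi$ vanishes at the nodes, and $\chi_x$ is piecewise constant for $\chi\in S_h$. Therefore
\begin{equation}\label{orth}
\big((\phi-I_h\phi)_x,\chi_x\big)=0\qquad\forall\,\chi\in S_h .
\end{equation}
We assume that, for some constant $A$,
\begin{equation}\label{init}
\norm{I_hw_0-w_{0h}}_1\le Ah^2 .
\end{equation}
This covers $w_{0h}=I_hw_0$. It also covers the choice in \cite{SK}, which is defined by $\nu((w_0-w_{0h})_x,\chi_x)+\lambda(w_0-w_{0h},\chi)=0$ for all $\chi\in S_h$, with a fixed $\lambda>0$. To see this, take $\chi=I_hw_0-w_{0h}$ and use \eqref{orth} to get $\nu\norm{\chi_x}^2+\lambda\norm{\chi}^2=\lambda(I_hw_0-w_0,\chi)$.

\subsection{Error Estimates.}
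Here $\widetilde C$ denotes constants that may also depend on $A$ and $\norm{w_0}_3$, but not on $t$ or on the partition.

\begin{lemma}\label{L4}
Under {\rm(A)}, \eqref{alpha} and \eqref{init}, we have $\su{I_hw-w_h}_1\le\widetilde Ch^2$.
\end{lemma}

\begin{proof}
Let $\bw=I_hw$ and $\eta=w-\bw$. Replace $w$ by $\bw$ in \eqref{weak}, with $\phi\in S_h$. The diffusion and memory terms do not change, by \eqref{orth}. The boundary terms do not change either, since $\eta(0,t)=\eta(1,t)=0$. After an integration by parts in the convection terms, we find that $\bw$ satisfies \eqref{residual} on $V=S_h$ with
\[
F=-\eta_t,\qquad G=\big(w_d+\tfrac12(w+\bw)\big)\eta .
\]
By Theorem \ref{T1} and the $H^1$-stability of $I_h$, the functions $w,w_t,\bw,\bw_t$ are bounded by $\widetilde C$, both pointwise and in the $X$-norm. Consequently,
\[
D\le Ah^2+\widetilde C\big([\eta]_0+[\eta_t]_0\big)\le Ah^2+\widetilde Ch^2\big([w]_2+[w_t]_2\big)\le\widetilde Ch^2 .
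\]
For $u=\bw-w_h$, assumption \eqref{init} gives $\norm{u(0)}_1^2+P(0)\le\widetilde Ch^4$. The claim is now \eqref{high} for the pair $w_h,\bw$.
\end{proof}

The following estimates contain \cite[Theorem 4.1]{SK}.

\begin{theorem}\label{T2}
Under {\rm(A)}, \eqref{alpha} and \eqref{init}, for all $t\ge0$ and $j=0,1$,
\[
\norm{w(t)-w_h(t)}_j\le\widetilde Ch^{2-j}e^{-\alpha t},\qquad
\norm{w(t)-w_h(t)}_\infty\le\widetilde Ch^2e^{-\alpha t}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{T1} and its proof, $r=w_t+(w_d+w)w_x$ is continuous in time with values in $H^1$, and $\su{r}_1\le\widetilde C$. Hence \eqref{formula} and \eqref{conv} give $w\in C([0,\infty);H^3)$ and $\su{w}_3\le\widetilde C$. In particular, $\norm{w_{xx}}_\infty\le\widetilde Ce^{-\alpha t}$. Now add the interpolation bounds for $w-I_hw$ to Lemma \ref{L4}.
\end{proof}

Since $z(i,\cdot)=K_\delta v_i$, the feedback law \eqref{feedback} reads $\nu v_i+\rho K_\delta v_i=(-1)^ig_i(w(i,\cdot))$. We define the discrete controls by the same equation:
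\begin{equation}\label{vh}
\nu v_{ih}+\rho K_\delta v_{ih}=(-1)^ig_i(w_h(i,\cdot)),\qquad i=0,1.
\end{equation}

\begin{theorem}\label{T3}
Under {\rm(A)}, \eqref{alpha} and \eqref{init}, the controls \eqref{vh} satisfy
\[
|v_i(t)-v_{ih}(t)|\le\widetilde Ch^2e^{-\alpha t},\qquad t\ge0,\quad i=0,1.
\]
\end{theorem}

\begin{proof}
We have $v_i-v_{ih}=(-1)^iM\big(g_i(w(i,\cdot))-g_i(w_h(i,\cdot))\big)$. The functions $w$ and $w_h$ are bounded by $\widetilde C$, and $g_i$ is locally Lipschitz. By Theorem \ref{T2}, the argument of $M$ is at most $\widetilde Ch^2e^{-\alpha t}$ in modulus. Now apply \eqref{conv}.
\end{proof}

\begin{remark}\label{R2}
The proof of \cite[Theorem 4.2]{SK} writes the error in the memory term as $K_\delta(v_i-v_{ih})$, which corresponds to \eqref{vh}. The definition printed before that theorem uses the one-sided slope of $w_h$ instead. At $x=0$ it is
\[
\hat v_{0h}=\nu^{-1}\big(g_0(w_h(0,\cdot))-\rho K_\delta w_{hx}(0^+,\cdot)\big).
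\]
For this quantity, order two fails in general. On a uniform mesh, Lemma \ref{L4} shows that the slopes of $w_h$ and $I_hw$ on the first element differ by $O(h^{3/2})$. Taylor's formula and $\su{w}_3\le\widetilde C$ then give $w_{hx}(0^+,t)=w_x(0,t)+\frac h2w_{xx}(0,t)+O(h^{3/2})$, uniformly in $t$. Thus
\[
v_0-\hat v_{0h}=\frac{\rho h}{2\nu}K_\delta w_{xx}(0,\cdot)+O(h^{3/2}).
\]
The coefficient of $h$ is nonzero for small $t>0$ whenever $w_0''(0)\ne0$. The further compatibility conditions of \cite{SK} allow such data, since they only prescribe $w_0'''$ at the end points.
\end{remark}

\section{Conclusion.}\label{S5}
For compatible $H^3$ data, the stabilization theorem of Singh and Kundu follows from the $L^2$ Lyapunov estimate, one comparison lemma, and the formula $w_{xx}=Mr$. The lemma was used three times: with a time translate for the higher-order decay, with a second solution for uniqueness, and with the nodal interpolant for the finite element error. The adaptive controller and the numerical experiments of \cite{SK} are separate from these theorems and were not considered here.

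\end{document}
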